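\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\rs}{r^{\mathrm{stat}}}
\newcommand{\rp}{r^{\mathrm{poly}}}
\newcommand{\qed}{\hfill$\square$}

\title{Fast rates for one-hot encoded features\\ with no condition on the design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study logistic regression on $p$ continuous features that have been binned and one-hot encoded. Known bounds of order $1/n$ for total-variation penalization require a restricted eigenvalue condition. We add a weakly penalized ridge term to the fit and obtain, in polynomial time, an oracle inequality with remainder $\sqrt p/(n\eps)$, up to logarithms, for the logistic risk measured with a tolerance $\eps$ on the log-odds. It holds for every distribution, with no eigenvalue or curvature constant, and the number of bins enters only through its logarithm. It yields a rate $\sqrt p/n$ for the ordinary logistic risk when the log-odds are additive with separated values. It also determines the best classification rate attainable in polynomial time in additive logistic models, for every margin exponent $\alpha$ and every polynomial growth of $p$. The minimax rate is attained when $p\le n^{2/(4+\alpha)}$ or $\alpha\le2$. Otherwise our rate is slower, and we prove that it is optimal under the planted dense subgraph recovery conjecture. Under a hard margin and for $p\le n$, the statistical rate is $1/n$ and the polynomial-time rate is $\sqrt p/n$; here the planted clique conjecture suffices.
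\end{abstract}

\section{Introduction}

A cheap way to fit an additive model is to cut each feature into bins, one-hot encode the bins, and penalize the total variation of the weights. This is the binarsity method of Alaya, Bussy, Ga\"iffas and Guilloux~\cite{ABGG}, a close relative of the fused lasso additive model~\cite{PWS} and of regularized boosting of decision stumps~\cite{BLV}. The main theorem of~\cite{ABGG} is an oracle inequality with a remainder of order $1/n$. It assumes a restricted eigenvalue condition on the binarized matrix. For the logistic loss it also needs a bound on the log-odds, and its constant is exponential in that bound. We ask how much of the rate $1/n$ an efficient method can keep when nothing is assumed about the features.

\paragraph{Conditions on the design.}
Fast rates for total-variation penalization rest on compatibility constants. These can be computed for a single feature~\cite{DHL}. For several features they are assumed~\cite{ABGG,TZ}, or derived from a well-conditioned Gaussian copula~\cite{GZ}. Analyses that avoid them stop at $n^{-2/3}$, the minimax rate for functions of bounded variation~\cite{ST}. In general sparse regression, some dependence on the design is unavoidable for polynomial-time methods with sparse output~\cite{ZWJ}.

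\paragraph{Fast rates in classification.}
All the benchmarks in~\cite{ABGG} concern binary classification. Blanchard, Lugosi and Vayatis~\cite{BLV} obtained rates for additive logistic models under a margin condition by first bounding a convex surrogate risk. With margin exponent $\alpha$, this route~\cite{BJM} gives at best $n^{-\frac23\frac{1+\alpha}{2+\alpha}}$, which never passes $n^{-2/3}$. Faster rates are known for exhaustive search over nets or supports~\cite{AT,AG}, and for kernel methods under further regularity assumptions~\cite{KB}. For large-margin halfspaces with random label flips, efficient statistical query algorithms cannot beat $n^{-1/2}$~\cite{DDKWZ}.

\paragraph{Main contribution.}
We show that the ordered structure of the bins can replace the restricted eigenvalue condition. Suppose that errors smaller than $\eps$ on the log-odds are forgiven. Then a short sequence of convex programs has excess logistic risk $\sqrt p/(n\eps)$, up to logarithms, for every design (Theorem~\ref{thm:oracle}). The tolerance can be removed when the true function takes separated values, as a points-based score does (Corollary~\ref{cor:score}). In classification we obtain $(\sqrt p/n)^{(1+\alpha)/(3+\alpha)}$, and we identify both the minimax rate and, under a standard hardness conjecture, the best polynomial-time rate as functions of $(n,p,\alpha)$ (Theorems~\ref{thm:upper}--\ref{thm:hard}). To our knowledge, no efficient method was known to beat $n^{-2/3}$ in this model for arbitrary designs, even with $p$ fixed.

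The idea is to let the estimator overfit. The total-variation weight is far too small to suppress the noise. A ridge term absorbs the noise instead, and does so with amplitude at most $\eps$ at every point. The sum of an $\ell_1$-penalized and a ridge-penalized term is the lava estimator of~\cite{CHL}. What we add is this tuning and its analysis, and a modification of the loss that keeps the absorbed noise from creating a bias. We also use the dyadic factorization of prefix sums from differential privacy~\cite{DNPR}, self-concordance~\cite{Bach}, uniform stability~\cite{BE}, Lepski's comparison of scales~\cite{Lep}, margin-based localization~\cite{BBZ} and rejection kernels~\cite{HWX,BBH}.

\paragraph{Organization of the paper.}
Section~\ref{sec:method} defines the estimators and Section~\ref{sec:theory} states the results. Section~\ref{sec:conclusion} concludes, and Section~\ref{sec:proofs} contains the proofs.

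\paragraph{Notations.}
Let $b(u)=\log(1+e^u)$ and $\sigma=b'$. The Kullback--Leibler divergence between Bernoulli laws with log-odds $u$ and $v$ is $\kl(u,v)=b(v)-b(u)-\sigma(u)(v-u)$. We put $\kl_\eps(u,v)=\min_{|s|\le\eps}\kl(u,v+s)$. The letters $c,C$ denote positive constants that may change from line to line. They are numerical, except in the classification results, where they may depend on the fixed parameters of the model. There, $\lesssim$ also hides a fixed power of $\log(np)$, and $n\ge2$.

\section{The proposed method}
\label{sec:method}

We observe $n$ independent copies $(x_i,y_i)$ of $(X,Y)\in\R^p\times\{0,1\}$, with $\P(Y=1|X)=\sigma(m^0(X))$ for some measurable $m^0:\R^p\to\R$.

\paragraph{Binarization.}
For each feature $j$, partition $\R$ into consecutive intervals $I_{j,1},\dots,I_{j,d_j}$, and let $d=\sum_jd_j$. We parametrize linear functions of the one-hot encoding by their jumps. Put $\phi_0=1$ and $\phi_{j,k}(x)=\ind\{x_j\in I_{j,k}\cup\dots\cup I_{j,d_j}\}$ for $2\le k\le d_j$, and let $m_\theta=\sum_a\theta_a\phi_a$. The vector $\theta$ has at most $d$ coordinates. Apart from the intercept, $\|\theta\|_1$ is the total variation used by binarsity, with unit weights.

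We also use a dyadic encoding. Let $2^{H_j-1}$ be the least power of two that is at least $d_j$, and let $H=\max_jH_j$. For each $j$ and each dyadic block $D\subset\{1,\dots,2^{H_j-1}\}$, define
\[
\psi_{j,D}(x)=(pH)^{-1/2}\,\ind\{x_j\in I_{j,k}\text{ for some }k\in D\}.
\]
A bin lies in at most $H$ blocks, and a final segment of bins is a disjoint union of at most $H$ blocks. Hence there are vectors $u_a$ with
\begin{equation}
\label{eq:factor}
\|\psi(x)\|_2\le1,\qquad \phi_a(x)=\inr{u_a,\psi(x)},\qquad\|u_a\|_2\le H\sqrt p .
\end{equation}

\paragraph{Goodness-of-fit.}
We straighten the logistic link near a pilot value $t$. For $0<\eps\le\eps_*$, where $\eps_*\le1/8$ is a small numerical constant, let $\sigma_{t,\eps}$ be the continuous function with
\[
\sigma_{t,\eps}(v)=\begin{cases}\sigma(t)+\sigma'(t)(v-t)&\text{if }|v-t|\le2\eps,\\ \sigma(v)&\text{if }|v-t|\ge4\eps,\end{cases}
\]
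that is affine on the two remaining intervals. It is increasing (Lemma~\ref{lem:basic}), so the loss $\ell_{t,\eps}(y,v)=\int_0^v(\sigma_{t,\eps}(s)-y)\,ds$ is convex and $1$-Lipschitz in $v$.

\paragraph{A single fit.}
Take $N\le n$ observations, a pilot function $t:\R^p\to\R$ and $\eps\le\eps_*$. Set
\[
A=4\log(ed(n+1)),\quad q=1+\frac1A,\quad\lambda=\frac{4A}{\eps^2},\quad\tau(\eps)=3A\Big(\frac{H\sqrt p}{\eps}\wedge\sqrt{N+1}\Big).
\]
The fit is $m_{\hat\theta}+\inr{\hat z,\psi}$, where $(\hat\theta,\hat z)$ minimizes
\begin{equation}
\label{eq:fit}
F(\theta,z)=\sum_{i=1}^N\ell_{t(x_i),\eps}\big(y_i,m_\theta(x_i)+\inr{z,\psi(x_i)}\big)+\tau(\eps)\|\theta\|_1+\frac\lambda2\|z\|_2^2+\frac{2A}\eps\|\theta\|_q^2 .
\end{equation}
The last term serves only to make the fit stable. The program is strongly convex in $O(d)$ variables, and the fit is again a linear function of the one-hot encoding.

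\paragraph{A path of fits.}
Given a tolerance $\eps\in(0,1]$, let $K=\lceil\log_2(n+2)\rceil$ and $\eps_k=2^{k-K}\min(\eps/2,\eps_*)$. Form $K$ disjoint batches of size $N=\lfloor n/K\rfloor$ and put $t_0=0$. For $k=1,\dots,K$:
\begin{enumerate}
\item let $f_k$ be the fit~\eqref{eq:fit} on batch $k$, with pilot $t_{k-1}$ and parameter $\eps_k$;
\item let $t_k(x)$ be the point of $[f_k(x)-2\eps_k,\,f_k(x)+2\eps_k]$ nearest to $t_{k-1}(x)$.
\end{enumerate}
The estimator is $\hat m_\eps=f_K$.

\paragraph{Choice of the bins.}
If no bins are prescribed, we set aside half of the sample. The bins of feature $j$ are then the values it takes on that half, as singletons, and the open intervals that they delimit. We call these the \emph{empirical bins}.

\paragraph{A classifier.}
Form $K$ new disjoint batches of size $\lfloor n/K\rfloor$, and put $s_l=2^{-l-2}$ and $\Omega_1=\R^p$. For $l=1,\dots,K$, compute the estimator above, with tolerance $s_l$ and empirical bins, from those observations of batch $l$ that fall in $\Omega_l$. Call it $g_l$, and let $\Omega_{l+1}=\Omega_l\cap\{|g_l|\le2s_l\}$. The classifier $\hat h$ equals $\ind\{g_l>0\}$ on $\Omega_l\setminus\Omega_{l+1}$ and $0$ on $\Omega_{K+1}$. It has no tuning parameter and runs in time polynomial in $n$ and $p$. As usual, we disregard rounding errors.

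\section{Theoretical guarantees}
\label{sec:theory}

For a function $m$, let $\cE_\eps(m)=\E_X\,\kl_\eps(m^0(X),m(X))$, where $X$ is a new observation. Thus $\cE=\cE_0$ is the usual excess logistic risk.

\subsection{A general oracle inequality}

\begin{theorem}
\label{thm:oracle}
For every distribution of $(X,Y)$ as above, all fixed bins, all $n\ge0$ and all $\eps\in(0,1]$,
\[
\E\,\cE_\eps(\hat m_\eps)\le C\inf_\theta\Big\{\cE(m_\theta)+\frac{A^3}{n+1}\Big(1+\|\theta\|_1\Big(\frac{\sqrt p}\eps\wedge\sqrt{n+1}\Big)+\frac{\|\theta\|_1^2}\eps\Big)\Big\}.
\]
\end{theorem}

The constant $C$ is numerical. The features may be collinear, the log-odds may be unbounded, and the model may be misspecified. The number of bins appears only in the logarithm $A$.

\subsection{Additive logistic models}

For $V\ge1$, let $\cM(V)$ be the set of functions $m(x)=m_0+\sum_jm_j(x_j)$ with $m_j(-\infty)=0$ and $|m_0|+\sum_j\mathrm{TV}(m_j)\le V$. Put $L=\log(ep(n+1))$.

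\begin{corollary}
\label{cor:additive}
If $m^0\in\cM(V)$, then with the empirical bins, for every distribution of $X$, all $n\ge0$ and all $\eps\in(0,1]$,
\[
\E\,\cE_\eps(\hat m_\eps)\le\frac{CL^3V}{n+1}\Big(\Big(\frac{\sqrt p}\eps\wedge\sqrt{n+1}\Big)+\frac V\eps\Big).
\]
\end{corollary}

Since $\cE\le C(\cE_\eps+\eps^2)$ by Lemma~\ref{lem:basic}(iii), the choice $\eps=(\sqrt p/n)^{1/3}\wedge1$ returns the rate $n^{-2/3}$ for $\cE$. That rate is minimax, so the tolerance cannot be dropped in general. It can be dropped for step functions with separated values.

\begin{corollary}
\label{cor:score}
Let $m^0\in\cM(V)$, and suppose that any two distinct values of $m^0(X)$ differ by at least $\Delta\in(0,1]$. There is a polynomial-time estimator $\check m$, depending on $V$ and $\Delta$, such that for every distribution of $X$,
\[
\E\,\cE(\check m)\le\frac{CL^3V(V+\sqrt p)}{n\Delta}.
\]
\end{corollary}

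This covers every score that adds up integer points attached to cut-points, whatever the unknown cut-points are and however close together they lie.

\subsection{Classification}

Let $\cR(h)$ be the misclassification probability of $h$ minus that of $h^*=\ind\{m^0>0\}$. Fix $V\ge15$, $\alpha\in[0,\infty]$ and $a_0\in(0,1/2]$. Let $\cP$ be the set of distributions with $m^0\in\cM(V)$ and
\[
\P(|m^0(X)|\le s)\le(s/a_0)^\alpha\qquad\text{for }0<s<a_0 .
\]
For $\alpha=\infty$ this is the hard margin condition $|m^0(X)|\ge a_0$. Let $p_*=n^{2/(4+\alpha)}$ and $\bar p=p\wedge n$. We define two rates, taking limits in the exponents when $\alpha=\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\toprule
Regime&$\rs$&$\rp$\\
\midrule
$p\le p_*$&$(\sqrt p/n)^{\frac{1+\alpha}{3+\alpha}}$&$\rs$\\
$p>p_*$, $\alpha\le2$&$n^{-\frac{1+\alpha}{4+\alpha}}$&$\rs$\\
$p>p_*$, $\alpha>2$&$n^{-\frac{1+\alpha}{4+\alpha}}$&$n^{-1/2}(\bar p/n)^{\frac{\alpha-2}{2\alpha+4}}$\\
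\bottomrule
\end{tabular}
\end{center}
Both rates are continuous at $p=p_*$, and $\rp\ge\rs$. For $\alpha=\infty$ they equal $1/n$ and $\sqrt{\bar p}/n$.

\begin{theorem}
\label{thm:upper}
The classifier of Section~\ref{sec:method} satisfies $\sup_{\cP}\E\,\cR(\hat h)\lesssim\rp$.
\end{theorem}

\begin{theorem}
\label{thm:minimax}
We have $c\,\rs\le\inf_{\tilde h}\sup_{\cP}\E\,\cR(\tilde h)\lesssim\rs$, where the infimum is over all classifiers.
\end{theorem}

So $\hat h$ is minimax up to logarithms in the first two regimes, without knowing $\alpha$, $a_0$ or $V$. In the third regime we compare it with other efficient methods, under the following assumption. Its parameter is $g\in[0,1/2)$.

\begin{assumption}
\label{ass:pds}
Fix any $\delta\in(0,1/2-g)$. Put each of $3M$ vertices in a set $S$ independently with probability $\pi=M^{-1/2+g-\delta}$. Given $S$, attach independent signs $G_{uv}$ to the pairs of vertices, with mean $\gamma=M^{-g}$ if $u,v\in S$ and mean $0$ otherwise. Then no randomized polynomial-time algorithm recovers $S$ from $G$ with probability tending to one.
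\end{assumption}

For $g=0$ this is the planted clique conjecture in its search form. For $g>0$ it is the planted dense subgraph recovery conjecture~\cite{HWX,BBH}, whose analogue for low-degree polynomials is proved in~\cite{SW}.

\begin{theorem}
\label{thm:hard}
Let $\alpha\in(2,\infty]$ and $p=\lceil n^\kappa\rceil$ with $\kappa>2/(4+\alpha)$. Suppose that Assumption~\ref{ass:pds} holds for $g=(1/(\kappa\wedge1)-1)/(2+\alpha)$. Then for every $\eta>0$, no randomized polynomial-time classifier $\tilde h$ satisfies $\sup_{\cP}\E\,\cR(\tilde h)\le n^{-\eta}\rp$ for all large $n$.
\end{theorem}

The classifier $\tilde h$ need not be additive, and the hard instances follow the logistic model exactly. When $\alpha=\infty$ we have $g=0$ for every $\kappa$. In that case $\cR(\ind\{m>0\})\le C\cE_{a_0/2}(m)$ by Pinsker's inequality. Hence, under the planted clique conjecture, the exponent of $p$ in Corollary~\ref{cor:additive} cannot be lowered by any efficient estimator.

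\section{Conclusion}
\label{sec:conclusion}

Rates of order $1/n$ on one-hot encoded features do not need a condition on the design. Polynomial-time methods pay only a logarithm for the number of bins. They pay $\sqrt p$ for the number of raw features, and this price is computational. Our bounds hold in expectation, and we have not optimized the logarithms. They concern the estimator of Section~\ref{sec:method} and not plain binarsity. We do not know whether the separation in Corollary~\ref{cor:score} can be removed.

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminaries}

\begin{lemma}
\label{lem:basic}
For all real $u,v,h,h',t$ the following hold.
\begin{itemize}
\item[(i)] $\kl(u,u+h)\ge\frac13\sigma'(u)(h^2\wedge|h|)$.
\item[(ii)] $\kl(u,v)\le|u-v|\wedge\frac18(u-v)^2\wedge(\log2+|v|)$.
\item[(iii)] If $hh'\ge0$ and $|h'|\le5|h|\wedge(|h|+1)$, then $\kl(u,u+h')\le25e\,\kl(u,u+h)$.
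\item[(iv)] If $|s|\le\eps\le\eps_*$, then $\frac12\sigma'(u)\le\sigma_{t,\eps}'(u+s)\le2\sigma'(u)$ wherever the derivative exists, and
$|\sigma_{t,\eps}(u)-\sigma(u)|\le C\sigma'(u)(|u-t|\wedge\eps)^2$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}
Since $|\sigma''|\le\sigma'$, we have $e^{-|h|}\le\sigma'(u+h)/\sigma'(u)\le e^{|h|}$. Also
\[
\kl(u,u+h)=h^2\int_0^1(1-s)\sigma'(u+sh)\,ds .
\]
This is at least $\sigma'(u)(e^{-|h|}+|h|-1)$, which gives (i). The same formula gives (iii) when $|h'|\ge|h|$, and monotonicity gives it otherwise. For (ii), use $0<\sigma<1$, $\sigma'\le1/4$, and the fact that $\kl(u,v)$ is at most the cross-entropy $b(v)-\sigma(u)v$.

For (iv), the slope of $\sigma_{t,\eps}$ on each connecting interval is $2\sigma'(\zeta)-\sigma'(t)$ for some $\zeta$ with $|\zeta-t|\le4\eps$. So on $[t-4\eps,t+4\eps]$ both $\sigma'_{t,\eps}$ and $\sigma'$ equal $(1+O(\eps))\sigma'(t)$, and outside this interval the two links agree. This proves the first claim if $\eps_*$ is small. The second follows from Taylor's formula when $|u-t|\le2\eps$, and by integrating the difference of the slopes otherwise. \qed

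\subsection{Analysis of a single fit}

\begin{proposition}
\label{prop:fit}
Let the pilot $t$ be deterministic, let $\eps\le\eps_*$, and let $f$ be the fit~\eqref{eq:fit} on $N$ observations. For every $\theta$,
\[
\E\,\cE_{2\eps}(f)\le9\,\cE(m_\theta)+C\,\frac{1+\tau(\eps)\|\theta\|_1+A\|\theta\|_1^2/\eps}{N+1}+C\,\E_X\big[\sigma'(m^0)\,(|t-m^0|\wedge\eps)^4\big].
\]
\end{proposition}

\noindent\textbf{Proof.}
Add an independent observation $(x_{N+1},y_{N+1})$. Let $F^+$ be the objective on all $N+1$ observations, with the same $\lambda$ and $\tau=\tau(\eps)$. Let $(\theta^+,z^+)$ be its minimizer and $f^+$ the corresponding fit. Below, $i$ runs from $1$ to $N+1$, and in Steps 1--3 we condition on the $x_i$. Write
\[
m_i=m^0(x_i),\quad\psi_i=\psi(x_i),\quad\sigma_i=\sigma_{t(x_i),\eps},\quad\xi_i=y_i-\sigma(m_i),\quad v_i=\sigma'(m_i),
\]
and $\rho_i=|t(x_i)-m_i|\wedge\eps$. Set $w_i=\sigma'(t(x_i))$ if $\rho_i<\eps$, and $w_i=v_i$ otherwise. Then $v_i\le2w_i$ and $w_i\le1/4$.

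\medskip\noindent\emph{Step 1: the ridge fit of the noise.}
Define
\[
\Sigma=\sum_iw_i\psi_i\psi_i^\top,\qquad W=(\Sigma+\lambda I)^{-1},\qquad z^\circ=W\sum_i\xi_i\psi_i,\qquad Z_i=\inr{z^\circ,\psi_i}.
\]
For a fixed vector $u$ we have $\inr{u,z^\circ}=\sum_ic_i\xi_i$ with $c_i=u^\top W\psi_i$. The $\xi_i$ are independent, centered and bounded by one, with variances $v_i$. So the variance of the sum is at most $2u^\top W\Sigma Wu$. By Bernstein's inequality, with probability at least $1-2e^{-A}$,
\begin{equation}
\label{eq:bern}
|\inr{u,z^\circ}|\le2\sqrt{A\,u^\top W\Sigma Wu}+A\max_i|c_i| .
\end{equation}
Let $\mathcal G$ be the event that~\eqref{eq:bern} holds for all the vectors $\psi_i$ and $u_a$. Then $\P(\mathcal G^c)\le C(n+1)^{-3}$.

We bound the right side of~\eqref{eq:bern} in two ways. First, $\|W\Sigma^{1/2}\|\le1/(2\sqrt\lambda)$ and $\|W\|\le1/\lambda$, so it is at most $\frac34\eps\|u\|_2$. Second, take $u=u_a$. Then $u^\top\Sigma u=\sum_iw_i\phi_a(x_i)^2\le(N+1)/4$ and $\lambda^2W\Sigma W\preceq\Sigma$. Moreover $\lambda W=I-W\Sigma$ gives
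\[
\lambda|c_i|\le|\phi_a(x_i)|+\|W\Sigma^{1/2}\|\,\|\Sigma^{1/2}u\|_2\le1+\sqrt{N+1}.
\]
So $\lambda$ times the right side is at most $3A\sqrt{N+1}$. With~\eqref{eq:factor}, we find that on $\mathcal G$
\begin{equation}
\label{eq:noise}
\max_i|Z_i|\le\eps,\qquad\max_a\lambda|\inr{u_a,z^\circ}|\le\tau .
\end{equation}

\medskip\noindent\emph{Step 2: the linearization error.}
We work on $\mathcal G$. Put $r_i=\sigma_i(m_i+Z_i)-\sigma(m_i)-w_iZ_i$. If $\rho_i<\eps$, then $m_i$ and $m_i+Z_i$ both lie in the interval where $\sigma_i$ has slope $w_i$. Hence $r_i=\sigma_i(m_i)-\sigma(m_i)$, which does not involve the noise. If $\rho_i=\eps$, then
\[
|r_i|\le|(\sigma_i-\sigma)(m_i+Z_i)|+Cv_iZ_i^2 .
\]
In both cases Lemma~\ref{lem:basic}(iv) gives $|r_i|\le Cv_i\rho_i^2$. By Lemma~\ref{lem:basic}(i), for every $h$,
\[
|r_ih|\le\tfrac14\kl(m_i,m_i+h)+Cv_i\rho_i^4 .
\]
Here we use Young's inequality when $|h|\le1$, and the smallness of $\rho_i\le\eps_*$ when $|h|>1$. Next let $B_i(h)=\int_0^h(\sigma_i(m_i+Z_i+s)-\sigma_i(m_i+Z_i))\,ds$. By Lemma~\ref{lem:basic}(iv), it lies between $\frac12$ and $2$ times $\kl(m_i,m_i+h)$. Therefore
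\begin{equation}
\label{eq:sandwich}
\tfrac14\kl(m_i,m_i+h)-Cv_i\rho_i^4\le B_i(h)+r_ih\le\tfrac94\kl(m_i,m_i+h)+Cv_i\rho_i^4 .
\end{equation}

\medskip\noindent\emph{Step 3: comparison with $(\theta,z^\circ)$.}
Let $\zeta_i=\xi_i-w_iZ_i$. The definition of $z^\circ$ says that $\sum_i\zeta_i\psi_i=\lambda z^\circ$. The derivative of the $i$-th loss at $m_i+Z_i$ is $r_i-\zeta_i$. Put $h_i(\theta,z)=m_\theta(x_i)+\inr{z,\psi_i}-m_i-Z_i$, and expand each loss around $m_i+Z_i$. Up to a term that does not depend on $(\theta,z)$,
\[
F^+(\theta,z)=\sum_i\big(B_i(h_i)+r_ih_i\big)+\Big[\frac\lambda2\|z-z^\circ\|_2^2-\lambda\sum_a\theta_a\inr{u_a,z^\circ}+\tau\|\theta\|_1+\frac{2A}\eps\|\theta\|_q^2\Big].
\]
By~\eqref{eq:noise}, the bracket is always nonnegative, and at $z=z^\circ$ it is at most $2\tau\|\theta\|_1+2A\|\theta\|_1^2/\eps$. We have $m_i+h_i(\theta,z^\circ)=m_\theta(x_i)$, while $m_i+h_i(\theta^+,z^+)$ is within $\eps$ of $f^+(x_i)$. So $F^+(\theta^+,z^+)\le F^+(\theta,z^\circ)$ and~\eqref{eq:sandwich} give, on $\mathcal G$,
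\begin{equation}
\label{eq:insample}
\sum_i\kl_\eps(m_i,f^+(x_i))\le9\sum_i\kl(m_i,m_\theta(x_i))+8\tau\|\theta\|_1+\frac{8A}\eps\|\theta\|_1^2+C\sum_iv_i\rho_i^4 .
\end{equation}
Each loss vanishes at $0$ and is bounded below by $-2$. So $F^+(\theta^+,z^+)\le0$ implies $\sup|f^+|\le4(N+1)$. By Lemma~\ref{lem:basic}(ii), the event $\mathcal G^c$ contributes at most $C$ to the expectation of the left side of~\eqref{eq:insample}.

\medskip\noindent\emph{Step 4: a new observation.}
The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$~\cite{BCL}, and $\|\cdot\|_1^2\le2\|\cdot\|_q^2$ for our $q$. Let $Q=\lambda\|\hat z-z^+\|_2^2+(4/\eps)\|\hat\theta-\theta^+\|_q^2$. Add the strong convexity inequalities for $F$ and $F^+$ at their minimizers. Since the extra loss is $1$-Lipschitz, we get
\[
Q\le|f(x_{N+1})-f^+(x_{N+1})|\le\|\hat z-z^+\|_2+\|\hat\theta-\theta^+\|_1\le\sqrt{Q(1/\lambda+\eps/2)} .
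\]
Thus $|f(x_{N+1})-f^+(x_{N+1})|\le\eps$, and $\E\,\cE_{2\eps}(f)\le\E\,\kl_\eps(m_{N+1},f^+(x_{N+1}))$. The fit $f^+$ is a symmetric function of the observations. So the last quantity is the expected left side of~\eqref{eq:insample} divided by $N+1$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

Fix $x$, which we omit from the notation, and let $\beta_l=(|f_l-m^0|-2\eps_l)_+$. This is the distance from $m^0$ to the interval that defines $t_l$. Hence $|t_l-m^0|\le4\eps_l+\beta_l$ and $|t_l-m^0|\le|t_{l-1}-m^0|\vee\beta_l$. It follows that
\[
|t_{k-1}-m^0|\le4\eps_j+\max_{j\le l<k}\beta_l\qquad\text{for all }1\le j<k .
\]
Let $\rho=|t_{k-1}-m^0|\wedge\eps_k$. If $\rho>8\eps_1$, take the largest $j$ with $8\eps_j<\rho$. Then $j<k$ and $\rho\le16\eps_j$, and some $l$ with $j\le l<k$ has $\beta_l\ge\rho/2$. In every case, by Lemma~\ref{lem:basic}(i),
\[
\sigma'(m^0)\rho^4\le C\eps_1^4+C\sum_{l<k}\eps_l^2\,\sigma'(m^0)(\beta_l\wedge1)^2\le C\eps_1^4+C\sum_{l<k}\eps_l^2\,\kl_{2\eps_l}(m^0,f_l).
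\]

Fix $\theta$, and put $e_k=\E\,\cE_{2\eps_k}(f_k)$ and
\[
\Gamma(s)=\cE(m_\theta)+\frac{1+\tau(s)\|\theta\|_1+A\|\theta\|_1^2/s}{N+1}.
\]
Apply Proposition~\ref{prop:fit} conditionally on the earlier batches, and use $\eps_1\le2/(n+2)$. For a numerical constant $C_1$ we obtain
\[
e_k\le C_1\Gamma(\eps_k)+C_1\sum_{l<k}\eps_l^2e_l .
\]
We claim that $e_k\le2C_1\Gamma(\eps_k)$. The map $s\mapsto s\Gamma(s)$ is nondecreasing. So if the claim holds for all $l<k$, then
\[
\sum_{l<k}\eps_l^2e_l\le2C_1\eps_k\Gamma(\eps_k)\sum_{l<k}\eps_l\le2C_1\eps_*^2\,\Gamma(\eps_k).
\]
The induction closes when $2C_1\eps_*^2\le1$. Decreasing $\eps_*$ does not affect $C_1$, so we may assume this. Finally $c\eps\le2\eps_K\le\eps$, $N+1\ge(n+1)/K$ and $H,K\le CA$. The case $k=K$ is therefore the theorem. \qed

\subsection{Proof of Corollaries~\ref{cor:additive} and~\ref{cor:score}}

Replace each component $m_j^0$, on each empirical bin, by its value at one point of that bin. This gives a function $m_\theta$ with $\|\theta\|_1\le V$. There is no error on singletons, and the oscillations of $m_j^0$ over the open bins sum to at most $\mathrm{TV}(m_j^0)$. Write $X_j$ as the quantile transform of a uniform variable. The probability of an open bin is then at most the largest uniform spacing, whose mean is at most $CL/(n+1)$. Hence
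\begin{equation}
\label{eq:bins}
\E\,|m_\theta(X)-m^0(X)|\le CVL/(n+1).
\end{equation}
Since $d\le p(n+2)$, Corollary~\ref{cor:additive} follows from Lemma~\ref{lem:basic}(ii) and Theorem~\ref{thm:oracle} applied to the other half of the sample.

For Corollary~\ref{cor:score}, compute $\hat m_\eps$ with $\eps=\Delta/5$ on half of the sample. Clip it to $[-V,V]$, which does not increase $\cE_\eps$. Cut $[-V,V]$ into $O(V/\Delta)$ intervals of length at most $\eps$, and call their preimages under $\hat m_\eps$ cells. On a cell containing $N$ observations of the other half, of which $N_1$ have label one, let $\sigma(\check m)=(N_1+1)/(N+2)$.

We first exhibit a good function $\bar m$ that is constant on cells. Consider a cell whose interval has midpoint $v$. Let $\bar m$ be the value of $m^0(X)$ at distance less than $\Delta/2$ from $v$ if there is one, and $v$ otherwise. Suppose that $\bar m(x)\ne m^0(x)$. Then $|v-m^0(x)|\ge\Delta/2$, so $\beta=|\hat m_\eps(x)-m^0(x)|-\eps\ge\Delta/5$. Moreover $\bar m(x)$ and $\hat m_\eps(x)$ lie on the same side of $m^0(x)$, and $|\bar m(x)-m^0(x)|\le\beta+4\Delta/5$. Lemma~\ref{lem:basic}(iii) gives $\cE(\bar m)\le C\cE_\eps(\hat m_\eps)$.

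Now $\cE(\check m)$ is the least excess risk of a function constant on cells, plus the weighted sum of the divergences between the true and estimated label frequencies of the cells. For $N\sim\mathrm{Bin}(n',\omega)$ we have
\begin{equation}
\label{eq:binom}
\omega\,\E(N+1)^{-1}\le(n'+1)^{-1}.
\end{equation}
By Jensen's inequality and~\eqref{eq:binom} applied to $N_1$ and $N-N_1$, the expected divergence in a cell, given $N$, is at most $\log\frac{N+2}{N+1}\le\frac1{N+1}$. By~\eqref{eq:binom} again, each cell contributes at most $C/n$. Corollary~\ref{cor:additive} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Recall that $\cR(h)=\E_X[|2\sigma(m^0)-1|\,\ind\{h\ne h^*\}]$ and that $|2\sigma(u)-1|\le|u|\wedge1$. Let $s\le1/8$. Pinsker's inequality gives two bounds:
\begin{itemize}
\item[(a)] if $|v|>2s$ and $uv\le0$, then $\kl_s(u,v)\ge cs\,|2\sigma(u)-1|$;
\item[(b)] if $|v|\le2s$ and $|u|\ge6s$, then $\kl_s(u,v)\ge c(|u|\wedge1)^2\ge cs^2\vee cs\,|2\sigma(u)-1|$.
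\end{itemize}
Put $e_l=\E[\kl_{s_l}(m^0(X),g_l(X))\ind\{X\in\Omega_l\}]$ and $\mu_l=\P(X\in\Omega_l)$, averaging over the sample as well. Use (a) on $\Omega_l\setminus\Omega_{l+1}$ for $l\le k$, and (b) on $\Omega_{k+1}$. For every $k\le K$,
\begin{equation}
\label{eq:peel}
\E\,\cR(\hat h)\le6s_k\P(|m^0|<6s_k)+C\sum_{l\le k}\frac{e_l}{s_l},\qquad
\mu_{k+1}\le\P(|m^0|<6s_k)+C\frac{e_k}{s_k^2}.
\end{equation}
Conditioning on $X\in\Omega_l$ does not change $m^0$. So we may apply Corollary~\ref{cor:additive} to the conditional distribution, given the earlier batches and the number of observations retained. With~\eqref{eq:binom} and Jensen's inequality, this yields
\begin{equation}
\label{eq:el}
e_l\lesssim\Big(\frac{\sqrt p}{ns_l}\wedge\sqrt{\frac{\mu_l}n}\Big)+\frac1{ns_l}.
\end{equation}
If $\alpha=\infty$, take the first $k$ with $6s_k<a_0$. This is a constant, so $k\le K$ for large $n$, and~\eqref{eq:peel} gives $\E\,\cR(\hat h)\lesssim\sqrt{\bar p}/n$.

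Let $\alpha<\infty$. By~\eqref{eq:peel}, \eqref{eq:el} and Young's inequality,
\[
\mu_{l+1}\le2^{-\alpha-1}\mu_l+Cs_l^\alpha+B/(ns_l^4)\qquad\text{with }B\lesssim1 .
\]
By induction, $\mu_l\lesssim s_l^\alpha+1/(ns_l^4)$. Writing $s=s_l$, we deduce from~\eqref{eq:el} that
\begin{equation}
\label{eq:two}
\frac{e_l}s\lesssim\Big(\frac{\sqrt p}{ns^2}\wedge\frac1{ns^3}\Big)+\Big(\frac{\sqrt p}{ns^2}\wedge\frac{s^{\alpha/2-1}}{\sqrt n}\Big).
\end{equation}
Let $s_*=(\rs)^{1/(1+\alpha)}$. It satisfies
\begin{equation}
\label{eq:sstar}
\rs=s_*^{1+\alpha}=\frac{\sqrt p}{ns_*^2}\wedge\frac1{ns_*^3}.
\end{equation}
Take the first $k$ with $s_k\le s_*$. Then $k\le K$, and $s_l\ge s_*/8$ for $l\le k$. The first term of the risk bound in~\eqref{eq:peel} and the first minimum in~\eqref{eq:two} are at most $C\rs$. It remains to bound the second minimum.
\begin{itemize}
\item If $p\le p_*$, it is at most $C\sqrt p/(ns_*^2)=C\rs$.
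\item If $p>p_*$ and $\alpha\le2$, it is at most $Cs_*^{\alpha/2-1}/\sqrt n=C\rs$.
\item If $p>p_*$ and $\alpha>2$, its maximum over $s\le1$ is attained at $s=(\bar p/n)^{1/(2+\alpha)}$ and equals $\rp$.
\end{itemize}
Summing over $l\le k$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\emph{Upper bound.} By Theorem~\ref{thm:upper} we may assume $p>p_*$. Take $s=n^{-1/(4+\alpha)}$, or $s=a_0/3$ if $\alpha=\infty$. Form the empirical bins on half of the sample, and let $k=\lceil2V^2s^{-2}\log(2n)\rceil$. Let $\mathcal H$ be the set of classifiers $\ind\{f>0\}$, where $f$ is an average of $k$ functions of the form $\pm V\phi_a$. Then $\log|\mathcal H|\lesssim s^{-2}$.

The function $m_\theta$ in~\eqref{eq:bins} is a convex combination of the $\pm V\phi_a$. Sampling $k$ terms and applying Hoeffding's inequality, we find an $f$ with $\P_X(|f-m_\theta|>s)\le1/n$. At a point where $\ind\{f>0\}\ne h^*$, one of the following holds: $|m^0|\le2s$, or $|f-m_\theta|>s$, or $|m^0|\le2|m_\theta-m^0|$. Hence $\E\min_{\mathcal H}\cR\lesssim\rs$.

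Under the margin condition, the empirical risk minimizer over a finite class $\mathcal H$ has expected excess risk at most
\[
2\min_{\mathcal H}\cR+C\big(\log(e|\mathcal H|)/n\big)^{\frac{1+\alpha}{2+\alpha}};
\]
see~\cite[Theorem~2]{MN}. Applied to the second half of the sample, this bound is $\lesssim\rs$.

\medskip\noindent\emph{Lower bound.} Let $s=s_*$, or $s=1$ if $\alpha=\infty$. Let $k$ be the largest power of two not exceeding $p\wedge s^{-2}$, let $B=\lfloor1/(s\sqrt k)\rfloor$, and let $U$ be a $k\times k$ Hadamard matrix. For $l\le B$ and $i\le k$, let $x^{l,i}$ have $j$-th coordinate $2l+(1+U_{ij})/2$ for $j\le k$, and zero for $j>k$. Give each of these points mass $1/(ns^2)$, and put the remaining mass at the origin. By~\eqref{eq:sstar}, the total mass of the points $x^{l,i}$ lies between $\rs/(4s)$ and $\rs/s\le1$.

For sign vectors $\omega_1,\dots,\omega_B\in\{\pm1\}^k$, put $\beta_l=sU^\top\omega_l/k$, so that $\|\beta_l\|_1\le s\sqrt k$. Define
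\[
m_j(2l+1)=\beta_{l,j},\qquad m_j(2l)=-\beta_{l,j},\qquad m_1(0)=1,
\]
and let the components vanish elsewhere. Their sum $m^0$ belongs to $\cM(6)$, and $m^0(x^{l,i})=s\,\omega_{l,i}$. The margin condition holds, because $|m^0|\ge s$ on the support and $\P(|m^0|<1)\le s^\alpha$. Changing one sign changes the law of the sample by a Kullback--Leibler divergence of at most $1/2$. By Assouad's lemma~\cite{Tsy}, any classifier mislabels a constant fraction of the points $x^{l,i}$ on average over the signs. Its average excess risk is therefore at least $cs\cdot\rs/s$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We use the following rejection kernel, in the spirit of~\cite{HWX,BBH}.

\begin{lemma}
\label{lem:kernel}
Let $Q_0,Q_1$ be laws on a finite set, let $\beta\le1/2$, and let $Q_2$ be the law proportional to $(Q_0-\beta Q_1)_+$. Then $\beta Q_1+(1-\beta)Q_2$ is within total variation distance $Q_1(\beta Q_1>Q_0)$ of $Q_0$. One can sample $Q_2$ by rejection from $Q_0$, with acceptance probability at least $1/2$.
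\end{lemma}

\noindent\textbf{Proof.}
The mass of $(Q_0-\beta Q_1)_+$ is at least $1-\beta$. So the mixture is at most $Q_0\vee\beta Q_1$ pointwise, and its distance to $Q_0$ is at most $\sum(\beta Q_1-Q_0)_+$. To sample, accept a draw from $Q_0$ with probability $(1-\beta Q_1/Q_0)_+$. \qed

\medskip
Suppose that $\tilde h$ exists. The condition on $\kappa$ gives $g<1/2$. Fix $\delta>0$ with $7\delta<1/2-g$ and $16\delta<\eta$; constants may now depend on $\delta$. Given the graph of Assumption~\ref{ass:pds}, let $n=\lceil M^{1/(\kappa\wedge1)}\rceil$. Then $n,p\ge M$ and $\rp\asymp\sqrt M/(n\gamma^2)$. Split the vertices into three classes of size $M$. The first $M'=\lfloor M^{1-5\delta}\rfloor$ vertices of the first class are called rows, and the vertices of the second class are called columns. Put $\Lambda=(\log M)^{2/3}$.

\medskip\noindent\emph{Step 1: thinning.}
Mark each row and each column independently with probability $M^{-\delta}$. In the row-by-column block of $G$, replace the unmarked rows by fresh uniform signs. Let $I$ and $J$ be the sets of marked rows and marked columns that belong to $S$, and let $B_i=\ind\{i\in I\}$. With probability tending to one,
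\[
k:=|J|\sim M^{1/2+g-2\delta},\qquad|I|\sim M^{1/2+g-7\delta}.
\]
Given $(I,J)$, the rows outside $I$ and the columns outside $J$ are marked independently with a known probability $\beta\le M^{-\delta}$. Given also the marks, the entries $G_{ij}$ of the marked columns are independent, with mean $\gamma B_i\ind\{j\in J\}$. We run Steps 2--4 for every value of $k$ within a factor two of $M^{1/2+g-2\delta}$, and analyze the run that uses the true value.

\medskip\noindent\emph{Step 2: labels.}
Let $a=\gamma/2$, $\vartheta=2\gamma/(k\tanh a)$ and $D=\lceil3/(\delta\gamma^2)\rceil$. Note that $4\le k\vartheta\le4.4$. For $y\in\{0,1\}^D$ put $T=\sum_r(y_r-1/2)$. For $B\in\{0,1\}$ define the law
\[
P_B(y)=\frac{2^{-D}}{\mathcal Z_B}\,e^{-\gamma T}\Big(\frac{\cosh(aB+\vartheta T)}{\cosh(aB)}\Big)^k=\frac{2^{-D}}{\mathcal Z_B}\exp\big((2B-1)\gamma T+\chi_B(T)\big),
\]
where $0\le\chi_B(T)\le k\vartheta^2T^2/2$ by Taylor's formula. These laws are easy to sample, since they depend on $y$ only through $T$.

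We have $\gamma^2D\le C$ and $k\vartheta^2D\le C/(k\gamma^2)$, which tends to zero polynomially fast. Under the uniform law, $T$ is centered and sub-Gaussian with variance proxy $D/4$. Hence $1\le\mathcal Z_B\le C$, and by the Cauchy--Schwarz inequality $P_B(|T|>\Lambda\sqrt D)\le Ce^{-\Lambda^2}$. Where $|T|\le\Lambda\sqrt D$, we have $P_1/P_0\le Ce^{C\Lambda}\le1/\beta$ for large $M$.

Give each marked row a label vector drawn from $P_1$. Give each unmarked row a vector drawn from the law $Q_2$ of Lemma~\ref{lem:kernel} for the pair $(P_0,P_1)$. Up to $o(1)$ in total variation, given $(I,J)$, the label vectors are then independent with laws $P_{B_i}$, and independent of the marked columns. Their statistics $T_i$ all satisfy $|T_i|\le\Lambda\sqrt D$ with probability tending to one. If they do not, we abandon the run.

\medskip\noindent\emph{Step 3: features.}
Put $\nu_i=\tanh(\vartheta T_i)=o(1)$ and $\nu_i'=\tanh(a+\vartheta T_i)$, so that $0\le\nu_i'-\nu_i\le\gamma/2$. For a marked column $j$, draw independent signs $x_{ij}$ with means $\nu_i+(\nu_i'-\nu_i)G_{ij}/\gamma$. Average over $G$. If $j\in J$, the signs are independent with means $\tanh(aB_i+\vartheta T_i)$. If $j\notin J$, the column has the product law $Q_1$ with means $\nu_i$.

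Let $Q_0$ be the uniform law on $\{\pm1\}^{M'}$, and draw the unmarked columns from the corresponding $Q_2$. We have $\log(Q_1/Q_0)(x)\le\sum_i\vartheta T_ix_i$, and
\[
\sum_i\vartheta^2T_i^2\le\frac{CM'\Lambda^2}{(k\gamma)^2}\le CM^{-\delta}\Lambda^2 .
\]
By Hoeffding's inequality, $Q_1(\beta Q_1>Q_0)=o(1/M)$. So, up to $o(1)$ in total variation, the columns outside $J$ are uniform and independent of the labels and of the columns in $J$. From now on we work under this limiting law.

The rows are independent given $(I,J)$. The joint probability of the labels $y$ and the features $x$ of a row with $B_i=B$ is proportional to
\[
P_B(y)\prod_{j\in J}\frac{e^{(aB+\vartheta T)x_j}}{2\cosh(aB+\vartheta T)}\ \propto\ e^{aB\sum_{j\in J}x_j}\;e^{Tm^0(x)},\qquad m^0(x):=\vartheta\sum_{j\in J}x_j-\gamma .
\]
Thus, given $I$, $J$ and all the features, the $D$ labels of row $i$ are independent Bernoulli variables with log-odds exactly $m^0(x_i)$.

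Given the labels, $m^0(x_i)$ has mean $(2B_i-1)\gamma+O(k\vartheta^2|T_i|)=(2B_i-1+o(1))\gamma$. By Hoeffding's inequality, it deviates from this mean by $\gamma/4$ with probability at most $2e^{-ck\gamma^2}$. So, with probability tending to one,
\begin{equation}
\label{eq:margin}
|m^0(x_i)-(2B_i-1)\gamma|\le\gamma/2\qquad\text{for all rows }i .
\end{equation}

\medskip\noindent\emph{Step 4: the sample.}
Pad the rows with zeros to dimension $p$. Let $X$ put mass $\mu=DM^{-\delta}/n$ on each row $x_i$, and the remaining mass on $(-1,\dots,-1)$. At this last point $m^0$ takes the known value $-k\vartheta-\gamma\le-4$. On these points $m^0$ agrees with a member of $\cM(15)$, since $3k\vartheta+\gamma\le15$. The total mass of the rows is $M'\mu=o(\gamma^\alpha)$ if $\alpha<\infty$. If $\alpha=\infty$, it is $o(1)$ and $\gamma=1$. By~\eqref{eq:margin}, this distribution belongs to $\cP$ for large $M$.

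Draw $n$ independent copies of $X$. Label each visit to a row with an unused label of that row, and simulate the labels of the extra point directly. A given row is visited more than $D$ times with probability at most $(eM^{-\delta})^D=O(M^{-3})$. So, up to $o(1)$ in total variation, we have produced an independent sample from a member of $\cP$.

Train $\tilde h$ on this sample. By Markov's inequality, $\cR(\tilde h)\le CM^{-\eta/2}\sqrt M/(n\gamma^2)$ with probability tending to one. By~\eqref{eq:margin}, each row with $\tilde h(x_i)\ne B_i$ adds at least $c\gamma\mu\ge cM^{-\delta}/(n\gamma)$ to $\cR(\tilde h)$. The set $\hat I=\{i:\tilde h(x_i)=1\}$ therefore satisfies
\[
|\hat I\,\triangle\,I|\le CM^{1/2+g+\delta-\eta/2}=o(|I|).
\]

\medskip\noindent\emph{Step 5: recovery.}
We have at most $M$ sets $\hat I$, one for each value of $k$. Discard those with fewer than $\frac12M^{1/2+g-7\delta}$ elements. Accept a vertex $v$ of the third class if, for some remaining set, the average of the original signs $G_{iv}$ over $i\in\hat I$ exceeds $\gamma/2$.

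These signs have not been used, so given $S$ they are independent of the sets $\hat I$. Every remaining set has $|\hat I|\gamma^2\ge\frac12M^{1/2-g-7\delta}$. If $v\notin S$, all the averages have mean zero. If $v\in S$, the average for the true $k$ has mean $(1-o(1))\gamma$. By Hoeffding's inequality and a union bound, the accepted vertices are exactly those of $S$ in the third class, with probability tending to one. Permuting the three classes recovers all of $S$ in polynomial time. This contradicts Assumption~\ref{ass:pds}. \qed

\end{document}
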